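\documentclass[12pt]{article}
\usepackage[a4paper, hmargin=2.5cm, vmargin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,bm}

\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\Ifull}{\bI_{\rm PC}^{(\rm full)}(\bbeta)}
\newcommand{\Imiss}{\bI_{\rm PC}^{(\rm miss)}(\bbeta)}
\newcommand{\Icc}{\bI_{\rm CC}(\bbeta)}
\newcommand{\Iclr}{\bI_{\rm CC}^{(\rm clr)}(\bbeta)}
\newcommand{\vs}{\vspace{0.2cm}}

\begin{document}

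\noindent
{\large A Short Proof of the Decomposition of the Fisher Information in a
Partially Classified Sample with Informatively Missing Labels}
\vs\vs

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\bf Abstract:}
\vs

\noindent
When class labels go missing mainly for features that are hard to classify,
the pattern of missing labels says something about the Bayes' rule.
Ahfock and McLachlan quantified this for two normal classes. They showed that
the Fisher information about the discriminant function coefficients equals
that in a completely classified sample, less a loss for the missing labels,
plus a gain from the missing-label indicators. Their proof inverts a
partitioned information matrix, and later proofs establish that several scores
are orthogonal before eliminating the nuisance parameters in turn. We give a
proof that needs neither scores nor partitioned inversions of the full
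information matrix. The full log likelihood is a signed sum of three terms, no
two of which share a nuisance parameter. Eliminating a nuisance parameter is a
minimization, and so it can be carried out term by term.

\section{Introduction}

We are concerned with training samples in which every feature vector is
recorded but only some of the class labels are. Likelihood methods for such
partially classified samples have been studied since \citet{mclachlan1975},
and \citet{oneill1978} calculated the information lost in normal
discrimination when labels are removed at random. \citet{ahfock2019} allowed
the probability of a missing label to depend on the difficulty of
classification. Their main result is that the information about the vector
$\bbeta$ of discriminant function coefficients is then
\begin{equation}
\Ifull=\Icc-\gamma\,\Iclr+\Imiss ,
\label{eq:intro}
\end{equation}
where $\gamma$ is the probability that a label is missing. The three terms on
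the right refer to a completely classified sample, to the labels that are
lost, and to the missing-label indicators. The third can outweigh the second
in the directions that affect the error rate, which explains how a partially
classified sample can yield the better classifier.

We know of two approaches to proving (\ref{eq:intro}). The original one
conditions on the missing-label indicator, assembles the information matrix
for all the parameters in $3\times3$ block form, and inverts it in two stages.
The second is used by \citet{setoudeh2026a} and \citet{zhou2026}; see also
\citet{wang2026} for the case of a mechanism with known parameters. Its most
concise version appears to be that in \citet[Section~3.1]{zhou2026}. There the
score is split into parts due to the feature, the label, and the indicator,
and these parts are shown to be orthogonal. The complete-data information is
split likewise, and the two nuisance parameters are removed by successive
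Schur complements. Those authors also point out that the additive form
survives the last step because the posterior probabilities and the mechanism
involve the class distributions only through $\bbeta$.

Here we show that this separation of the parameters, used on the log
likelihood at the outset, is enough by itself. The proof in Section~4 consists
of one identity and one minimization. Both tools are classical. The identity
is the one behind the missing information principle
\citep{orchard1972,louis1982}, and it also enters the original proof. The
expression of a Schur complement as a minimum
\citep[Appendix~A.5.5]{boyd2004} underlies the least favourable directions of
\citet{stein1956}. A related principle for pooling independent samples with
separate nuisance parameters is discussed by \citet{slud2018}; in our problem
the terms are dependent and one of them is subtracted. What is offered as new
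is only the resulting proof.

\section{Normal Discrimination with Two Classes}

Let $\bY$ be a $p$-dimensional feature vector, and let $Z$ be 1 or 0 for
membership of class $C_1$ or $C_2$, respectively. Class $C_i$ has prior
probability $\pi_i>0$, and in it $\bY\sim N(\bmu_i,\bSigma)$, with $\bSigma$
positive definite and $\bmu_1\neq\bmu_2$. The posterior probabilities $\tau_1$
and $\tau_2$ of the classes have log ratio
$d(\by;\bbeta)=\beta_0+\bbeta_1^T\by$, where
$$
\bbeta_1=\bSigma^{-1}(\bmu_1-\bmu_2),\qquad
\beta_0=\log(\pi_1/\pi_2)-\tfrac12(\bmu_1+\bmu_2)^T\bbeta_1 .
$$
We write the parameter of the model as $\btheta=(\btheta_1,\bbeta)$, where
$\btheta_1$ is any vector that completes $\bbeta$ to a smooth parameterization
with nonsingular Jacobian. \citet{ahfock2019} use the mean and covariance
matrix of $\bY$; another choice is $(\bmu_2,\bSigma)$. The joint density of
$\bY$ and $Z$ factors as
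\begin{equation}
f_{yz}(\by,z;\btheta)=f_y(\by;\btheta)\,f_{z\mid y}(z\mid\by;\bbeta),
\label{eq:factor}
\end{equation}
and the last factor is free of $\btheta_1$.

\section{Model for the Missing Labels}

The indicator $M$ is 1 if the label is missing and 0 otherwise. In the model
of \citet{ahfock2019},
\begin{equation}
{\rm pr}\{M=1\mid\by,z\}=q(\by;\bbeta,\bxi),\qquad
\log\frac{q}{1-q}=\xi_0+\xi_1d(\by;\bbeta)^2,
\label{eq:q}
\end{equation}
where $\bxi=(\xi_0,\xi_1)^T$ is unknown and varies freely of $\btheta$. Put
$\bPsi=(\btheta_1,\bbeta,\bxi)$ and $\gamma={\rm pr}\{M=1\}$.

Let $(\by_j,z_j,m_j)$, $j=1,\ldots,n$, be independent realizations of
$(\bY,Z,M)$, and let $q_j=q(\by_j;\bbeta,\bxi)$. The log likelihoods for the
completely classified sample, the indicators, and the partially classified
sample are, respectively,
\begin{align*}
\ell_{\rm CC}(\btheta_1,\bbeta)
 &=\sum_{j=1}^n\log f_{yz}(\by_j,z_j;\btheta),\\
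\ell_{\rm miss}(\bbeta,\bxi)
 &=\sum_{j=1}^n\{m_j\log q_j+(1-m_j)\log(1-q_j)\},\\
\ell_{\rm full}(\bPsi)
 &=\sum_{j=1}^n\{(1-m_j)\log f_{yz}(\by_j,z_j;\btheta)
   +m_j\log f_y(\by_j;\btheta)\}+\ell_{\rm miss}(\bbeta,\bxi).
\end{align*}
All expectations below are taken over $(\bY,Z,M)$ at the true $\bPsi$.

\section{Fisher Information}

Suppose that a log likelihood depends on $\bbeta$ and a nuisance parameter
$\bnu$. Let $\bH$ be its expected negative Hessian, with $\bH_{\nu\nu}$
positive definite. The Fisher information about $\bbeta$ is
$$
\bI(\bbeta)=\bH_{\beta\beta}-\bH_{\beta\nu}\bH_{\nu\nu}^{-1}\bH_{\nu\beta}.
$$
Let $Q(\bb;\bv)$ be the quadratic form of $\bH$, with $\bb$ in the position of
$\bbeta$ and $\bv$ in that of $\bnu$. Completing the square gives
$Q(\bb;\bv)=\bb^T\bI(\bbeta)\bb+\bw^T\bH_{\nu\nu}\bw$, where
$\bw=\bv+\bH_{\nu\nu}^{-1}\bH_{\nu\beta}\bb$. Hence
\begin{equation}
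\bb^T\bI(\bbeta)\bb=\min_{\bv}Q(\bb;\bv).
\label{eq:min}
\end{equation}
If $\bH$ is nonsingular, $\bI(\bbeta)$ is also the inverse of the $\bbeta$
block of $\bH^{-1}$, because $\bH$ maps $(\bb,\bv)$ to
$(\bI(\bbeta)\bb,\bzero)$ when $\bw=\bzero$.

Applied to $\ell_{\rm CC}$, $\ell_{\rm miss}$, and $\ell_{\rm full}$, these
definitions give the matrices $\Icc$, $\Imiss$, and $\Ifull$ of
\citet{ahfock2019}. We denote the corresponding forms by
$Q_{\rm CC}(\bb;\ba)$, $Q_{\rm miss}(\bb;\bc)$, and
$Q_{\rm full}(\bb;\ba,\bc)$, where $\ba$ goes with $\btheta_1$ and $\bc$ with
$\bxi$. That all these matrices exist is taken for granted in the original
paper, and is checked in the Appendix. The remaining matrix in
(\ref{eq:intro}) is defined as
\begin{equation}
\Iclr=nE\{-\partial^2\log f_{z\mid y}(Z\mid\bY;\bbeta)/
\partial\bbeta\,\partial\bbeta^T\mid M=1\}.
\label{eq:clr}
\end{equation}

\noindent
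{\bf Theorem 1 (Main Result; Ahfock and McLachlan, 2019).}
{\it For all $n$ and $p$, and all values of the parameters in the model of
Sections 2 and 3,}
$$
\Ifull=\Icc-\gamma\,\Iclr+\Imiss .
$$

\noindent
{\bf Remark 1.} For any integrable $W$ we have $E(MW)=\gamma E(W\mid M=1)$.
Thus $\gamma\,\Iclr$ is the expected negative Hessian of
$\sum_j m_j\log f_{z\mid y}(z_j\mid\by_j;\bbeta)$, the log likelihood of the
labels that are not seen.
\vs

\noindent
{\bf Proof of Theorem 1.} By (\ref{eq:factor}),
\begin{equation}
\ell_{\rm full}(\bPsi)=\ell_{\rm CC}(\btheta_1,\bbeta)
-\sum_{j=1}^n m_j\log f_{z\mid y}(z_j\mid\by_j;\bbeta)
+\ell_{\rm miss}(\bbeta,\bxi).
\label{eq:identity}
\end{equation}
Taking expected negative Hessians, we obtain
\begin{equation}
Q_{\rm full}(\bb;\ba,\bc)=Q_{\rm CC}(\bb;\ba)-\gamma\,\bb^T\Iclr\bb
+Q_{\rm miss}(\bb;\bc).
\label{eq:forms}
\end{equation}
Fix $\bb$ and minimize over $(\ba,\bc)$. On the right, $\ba$ occurs only in
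the first term and $\bc$ only in the last, so (\ref{eq:min}) gives
$$
\bb^T\Ifull\bb=\bb^T\Icc\bb-\gamma\,\bb^T\Iclr\bb+\bb^T\Imiss\bb .
$$
As $\bb$ is arbitrary and the matrices are symmetric, the theorem follows.
\hfill$\square$
\vs

\noindent
{\bf Remark 2.} The same separation applies before any derivative or
expectation is taken. Maximizing (\ref{eq:identity}) over $(\btheta_1,\bxi)$
shows that, in every sample and for every $\bbeta$,
$$
\sup_{\btheta_1,\bxi}\ell_{\rm full}
=\sup_{\btheta_1}\ell_{\rm CC}
-\sum_{j=1}^n m_j\log f_{z\mid y}(z_j\mid\by_j;\bbeta)
+\sup_{\bxi}\ell_{\rm miss}.
$$
Theorem 1 is the counterpart for expected information of this exact identity
between profile log likelihoods.

\section{Asymptotic Relative Efficiency}

The minimum (\ref{eq:min}) also shortens the passage from Theorem 1 to the
error rate, because $\Imiss$ can be found by inspection. Write
$d(\by;\bb)=b_0+b_1y_1+\cdots+b_py_p$. As shown in the Appendix,
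\begin{equation}
Q_{\rm miss}(\bb;\bc)=nE\big[q(1-q)
\{c_0+c_1d(\bY;\bbeta)^2+2\xi_1d(\bY;\bbeta)d(\bY;\bb)\}^2\big].
\label{eq:Qmiss}
\end{equation}
Take $\pi_1=\pi_2$ and the canonical form in which $\bSigma$ is the identity
matrix and $\bmu_1=-\bmu_2=(\Delta/2,0,\ldots,0)^T$, so that
$d(\by;\bbeta)=\Delta y_1$. Let $K=\{0,2,3,\ldots,p\}$.

We use two results of \citet{efron1975} for this case. First, $\Icc$ is
diagonal, with $k$th entry $n/(4+\Delta^2)$ for $k\in K$. Second, if
$\sqrt n(\hat{\bbeta}-\bbeta)$ converges to $N(\bzero,\bV)$ together with its
first two moments, then the expected error rate of the plug-in rule exceeds
the optimal rate by
\begin{equation}
\frac{\phi(\Delta/2)}{4\Delta n}\sum_{k\in K}v_{kk}+o(1/n),
\label{eq:efron}
\end{equation}
where $\phi$ is the standard normal density. Like \citet{ahfock2019}, we
assume in this section that the maximum likelihood estimators based on
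$\ell_{\rm CC}$ and $\ell_{\rm full}$ converge in this sense, with
$\bV=n\bI(\bbeta)^{-1}$. The asymptotic relative efficiency (ARE) is the
limiting ratio of the excess for the former to that for the latter.
\vs

\noindent
{\bf Theorem 2 (Ahfock and McLachlan, 2019).} {\it Under these assumptions,
${\rm ARE}=(4+\Delta^2)u_0$ for every $p$, where}
$$
u_0=\frac{1}{4+\Delta^2}-E(q\tau_1\tau_2)+\kappa,\qquad
\kappa=4\xi_1^2\Delta^2E\{Y_1^2q(1-q)\}.
$$

\noindent
{\bf Proof of Theorem 2.} The variable $Y_1$ is symmetric, $q$ and
$\tau_1\tau_2$ are even functions of it, and $Y_2,\ldots,Y_p$ are standard
normal, independent of each other and of $Y_1$. The expression in braces in
(\ref{eq:Qmiss}) is
$$
\{c_0+(c_1\Delta^2+2\xi_1\Delta b_1)Y_1^2\}
+2\xi_1\Delta Y_1(b_0+b_2Y_2+\cdots+b_pY_p).
$$
The first part is even in $Y_1$ and the second is odd, so their product
contributes nothing to (\ref{eq:Qmiss}). The first part can be made zero by
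the choice of $\bc$. Hence $\bb^T\Imiss\bb=n\kappa\sum_{k\in K}b_k^2$.
Also $\gamma\,\bb^T\Iclr\bb=nE\{q\tau_1\tau_2\,d(\bY;\bb)^2\}$, which is a
diagonal form with coefficient $nE(q\tau_1\tau_2)$ for $k\in K$. By Theorem 1,
$\Ifull$ is diagonal with entry $nu_0$ for $k\in K$, and the result follows
from (\ref{eq:efron}). \hfill$\square$
\vs

For $p=1$, this form of $\Imiss$ is also given by
\citet[Section~3]{setoudeh2026b}.

\section{Discussion}

The proof of Theorem 1 uses only the way in which the parameters are
distributed among the terms of (\ref{eq:identity}). It requires no score and
no cross moment, the information in the marginal mixture does not enter, and
both nuisance parameters are removed in one step. The negative sign on the
middle term causes no difficulty, since that term has no nuisance parameter.

Normality and the logistic form (\ref{eq:q}) serve only to guarantee that the
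matrices exist. Subject to their existence, the proof applies unchanged to any
number of classes, to other class densities, and to the mechanism based on the
entropy, provided that $f_{z\mid y}$ and $q$ depend on $\btheta$ only through
$\bbeta$. It therefore also covers the general version of (\ref{eq:intro})
given by \citet{zhou2026}.

\appendix
\section*{Appendix}

We check that the matrices in Theorem 1 are well defined. The earlier proofs
cited above assume these facts.

\subsection*{Finiteness}

Let $\eta=\xi_0+\xi_1d^2$. The terms on the right of (\ref{eq:identity}) are
built from $\log f_{yz}$, which is quadratic in $\by$, and from
$zd-\log(1+e^d)$ and $m\eta-\log(1+e^\eta)$. The first two derivatives of
$\log(1+e^t)$ are bounded. So all first and second derivatives with respect to
the parameters are bounded by a polynomial in $\|\by\|$, locally uniformly in
$\bPsi$, and are therefore integrable.

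\subsection*{The nuisance blocks}

The densities $f_{yz}$ form a regular exponential family whose canonical
statistic consists of $z$, $z\by$, $\by$, and the distinct elements of
$\by\by^T$. These are affinely independent, so $Q_{\rm CC}$ is positive
definite. The canonical parameter for $(z,z\by)$ is $\bbeta$, so the choice of
$\btheta_1$ in \citet{ahfock2019} amounts to the mixed parameterization of the
family \citep[Chapter~8]{bn1978} and is among those allowed in Section~2.

Let dots denote derivatives in the direction $(\bb,\bc)$. The negative second
derivative of $M\eta-\log(1+e^\eta)$ is $q(1-q)\dot\eta^2-(M-q)\ddot\eta$, and
$E(M-q\mid\bY)=0$. This gives (\ref{eq:Qmiss}). Since $\bbeta_1\neq\bzero$,
the variable $d(\bY;\bbeta)$ has a density, and so
$Q_{\rm miss}(\bzero;\bc)>0$ for $\bc\neq\bzero$. Setting $\bb=\bzero$ in
(\ref{eq:forms}) now shows that the nuisance block for $\ell_{\rm full}$ is
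positive definite too.

\subsection*{Nonsingularity of the full information matrix}

This is needed only in order to speak of the inverse. Let $Q_y$ be the form
belonging to $\sum_j\log f_y(\by_j;\btheta)$. It is nonnegative, because the
expectation of this log likelihood is greatest at the true $\btheta$. By
(\ref{eq:factor}),
$$
Q_{\rm full}=Q_y+nE\{(1-q)\tau_1\tau_2\,d(\bY;\bb)^2\}+Q_{\rm miss},
$$
which is positive whenever $\bb\neq\bzero$. The case $\bb=\bzero$ was treated
above, so $Q_{\rm full}$ is positive definite.

\end{document}
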